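\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{A Smoothly Scheduled Barrier Primal Dual Hybrid Gradient Method:\\
Acceleration without Restarts for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a linear program with condition number $\kappa$, the Primal Dual Hybrid
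Gradient (PDHG) method may need $\Omega(\kappa^2\log(1/\eps))$ iterations, and
restarts are used to make the dependence on $\kappa$ linear. We ask whether the
logarithmic barrier in the Barrier PDHG (BPDHG) method of Zhou, Cipolla and
Vuong can do the same. We show that it can, at a price proportional to the number
$n$ of variables. With an explicit smooth schedule for the barrier parameter, and
no restart, averaging or anchoring, the last iterate has accuracy $\eps$ after
$O(n\kappa\log^2(1/\eps))$ iterations if the primal dual solution is unique, and
after $O(n^2\kappa\log^2(1/\eps))$ iterations on every strictly feasible primal
dual pair. We then construct a problem with a unique solution on which every
nonincreasing schedule needs $\Omega(\min\{n,\kappa\}\,\kappa\log(1/\eps))$
iterations. For problems with a unique solution, this determines the complexity
of BPDHG under the best nonincreasing schedule up to one factor $\log(1/\eps)$.
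\end{abstract}

\section{Introduction}

Linear programming (LP) models that are too large for matrix factorizations are
now often solved by first order methods. We consider the standard form
\begin{equation}\label{p:LP}
 \min_{x}\; c^\top x\qquad\text{s.t.}\quad Ax=b,\quad x\ge0 .
\end{equation}
The Primal Dual Hybrid Gradient (PDHG) method \cite{CP}, on which the solver
PDLP \cite{PDLP} is built, converges linearly on \eqref{p:LP}. Its rate depends on
a condition number $\kappa$, the inverse of a sharpness constant. Write
$L=\log(1/\eps)$. The last iterate reaches relative accuracy $\eps$ in
$O(\kappa^2L)$ steps, and this is tight \cite{AHLL,IDS}. In the slow examples the
iterates spiral around the solution: one turn takes about $\kappa$ steps, and
about $\kappa$ turns are needed to halve the radius. Restarting from an average
\cite{AHLL}, or restarting a Halpern iteration \cite{Halpern}, cuts through the
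spiral and gives $O(\kappa L)$.

Zhou, Cipolla and Vuong \cite{ZCV} recently proposed Barrier PDHG (BPDHG), which
replaces the constraint $x\ge0$ by the term $-\mu\sum_i\log x_i$. With step sizes
$\tau,\sigma>0$, one step $z^+=\T_\mu(z)$ from $z=(x,y)$ is
\begin{equation}\label{eq:step}
 \hat x=x+\tau(A^\top y-c),\qquad
 x^+=\frac{\hat x+\sqrt{\hat x^2+4\tau\mu}}{2},\qquad
 y^+=y-\sigma\big(A(2x^+-x)-b\big),
\end{equation}
where the middle formula is componentwise. The case $\mu=0$ is PDHG. By a
\emph{schedule} we mean a sequence $\mu_1\ge\mu_2\ge\dots\ge0$, and by BPDHG with
this schedule we mean $z^k=\T_{\mu_k}(z^{k-1})$. The nested algorithm of
\cite{ZCV} produces a piecewise constant schedule.

The barrier was introduced to shorten active set identification. However, the
two variable experiment in \cite[Section~4.1]{ZCV} reports a second effect. The
spiral largely disappears, and adding restarts to BPDHG does not change the
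iteration count. This suggests the following question.
\begin{quote}
\emph{Can the barrier replace restarts? That is, can the choice of the scalars
$\mu_k$ alone reduce the dependence on the condition number from $\kappa^2$ to
$\kappa$?}
\end{quote}

The global bounds that we know for barrier splitting methods on LP are polynomial
in $1/\eps$. The bound in \cite{ZCV} is at best $O(\eps^{-2}L)$, and the ADMM based
interior point method ABIP has the bound $O(\eps^{-1}L)$ \cite{ABIP}; see
\cite{ABIPplus} for its conic extension. More recently, Berk Pereira and Goulart
\cite{BG} computed local rates of barrier splitting at fixed $\mu$. Ding and Yang
\cite{DY} proved global linear convergence for a PDHG method with a log-det Bregman
kernel, which changes the proximal term and has no vanishing barrier parameter. To
our knowledge, no accelerated rate has been obtained from a barrier schedule, and
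no lower bound is known that holds for all schedules and grows with the dimension.

Our approach is adiabatic. A slow and smooth change of a parameter excites fast
oscillations only by an exponentially small amount. This principle is classical
\cite{Neishtadt,Nenciu}. An and Lin \cite{AL} used it to obtain a quantum linear
system solver whose running time is nearly linear in the condition number and
polylogarithmic in $1/\eps$, and a quantum evolution along the central path is
studied in \cite{QCP}. These results do not apply to \eqref{eq:step}, which is
nonlinear, becomes nonsmooth as $\mu\to0$, and has no uniform spectral gap when the
solution is not unique. Our proof combines an energy with a shrinking radius of
analyticity, an idea from fluid dynamics \cite{FT,LO}, with the scaled derivatives
used in higher order interior point methods \cite{MAR}. The role of the spectral
gap is taken by an inequality derived from sharpness (Lemma~\ref{le:coercive}).

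\subsection{Contribution}

Our results are the following; Table~\ref{tab} compares them with earlier bounds.
\begin{enumerate}
\item We give an explicit schedule for which the last iterate of BPDHG has accuracy
$\eps$ after $O(n^2\kappa L^2)$ steps, and after $O(n\kappa L^2)$ steps if the primal
dual solution is unique (Theorem~\ref{th:upper}). The hidden constants are absolute.
The assumptions on the LP are those of \cite{ZCV}, and the starting point need not
be feasible or centered.
\item We construct an LP with a unique solution on which every schedule needs
$\Omega(\min\{n,\kappa\}\kappa L)$ steps (Theorem~\ref{th:lower}). This covers the
nested BPDHG algorithm with any parameters and any inner stopping rule. In
particular, the factor $n$ in the upper bound cannot be removed.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Iterations\\
\midrule
PDHG, last iterate \cite{AHLL,IDS} & $\Theta(\kappa^2L)$\\
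Restarted PDHG \cite{AHLL,Halpern} & $O(\kappa L)$\\
ABIP \cite{ABIP} & $O(\eps^{-1}L)$\\
Nested BPDHG \cite{ZCV} & $O(\eps^{-2}L)$\\
\midrule
BPDHG, smooth schedule & $O(n^2\kappa L^2)$\\
BPDHG, smooth schedule, unique solution & $O(n\kappa L^2)$\\
BPDHG, every schedule, unique solution & $\Omega(\min\{n,\kappa\}\kappa L)$\\
\bottomrule
\end{tabular}
\caption{Worst case bounds, with $L=\log(1/\eps)$. The bounds for ABIP and nested
BPDHG hide constants that depend on the instance.}\label{tab}
\end{table}

Section~\ref{se:prelim} defines the problem class and collects basic facts.
Section~\ref{se:method} presents the schedule and proves the upper bound.
Section~\ref{se:lower} proves the lower bound and discusses when the barrier helps.

\section{Preliminaries}\label{se:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e$ for the vector
of ones, $\circ$ for the componentwise product, and $X=\operatorname{diag}(x)$,
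$S=\operatorname{diag}(s)$. The letter $C$ denotes a positive absolute constant that
may change from line to line. Constants with a subscript are absolute and fixed.

As in \cite{ZCV}, we assume that $A$ has full row rank and that \eqref{p:LP} and its
dual are strictly feasible. Then the set $Z^*$ of primal dual solutions is nonempty
and compact. For each $\mu>0$ there is a unique central point $z_\mu=(x_\mu,y_\mu)$
with $Ax_\mu=b$, $s_\mu:=c-A^\top y_\mu>0$ and $x_\mu\circ s_\mu=\mu\mathbf e$
\cite[Chapter~2]{Wright}. As in \cite{Halpern}, the step sizes satisfy
$\tau\sigma\|A\|^2\le1/4$. Put
\[
 Q=\begin{bmatrix}I/\tau&A^\top\\A&I/\sigma\end{bmatrix},\qquad
 g(z,s)=Q^{-1}\begin{bmatrix}c-A^\top y-s\\Ax-b\end{bmatrix},\qquad
 d(z)=\min_{z^*\in Z^*}\|z-z^*\|_Q,
\]
where $\langle z,z'\rangle_Q=z^\top Qz'$ and $\|\cdot\|_Q$ is the associated norm.

\begin{definition}[Problem class]\label{de:class}
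Let $\kappa\ge1$ and $R>0$. An LP as above, together with a starting point $z^0$,
belongs to $\cP(n,\kappa,R)$ if it has at most $n$ variables, $\|z^*\|_Q\le R$ for all
$z^*\in Z^*$, $d(z^0)\le R$, and
\begin{equation}\label{eq:sharp}
 d(z)\le\kappa\|g(z,s)\|_Q\qquad\text{whenever } x,s\ge0,\quad x^\top s=0,\quad d(z)\le R.
\end{equation}
We write $\cP_1(n,\kappa,R)$ for the subclass in which $Z^*$ is a single point.
\end{definition}

Condition \eqref{eq:sharp} is the metric subregularity of \cite[Definition~2]{IDS},
with modulus $1/\kappa$. It holds for every LP on bounded sets, with $\kappa$ controlled
by the Hoffman constant of the KKT system \cite[Example~2]{IDS}. So every LP satisfying
our assumptions lies in some class $\cP(n,\kappa,R)$.

Divide $x$ by $R\sqrt\tau$, $y$ by $R\sqrt\sigma$, $s$ by $R/\sqrt\tau$ and $\mu$ by $R^2$,
and replace $(A,b,c)$ by $(\sqrt{\tau\sigma}A,\sqrt\sigma b/R,\sqrt\tau c/R)$. This
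invertible change preserves the iteration, $\kappa$ and $d(z)/R$. In all proofs we therefore
take $\tau=\sigma=1$, so that
\[
 \|A\|\le\tfrac12,\qquad \tfrac12\|z\|^2\le\|z\|_Q^2\le\tfrac32\|z\|^2 .
\]
Lemmas~\ref{le:eb}--\ref{le:coercive} and Theorem~\ref{th:curve} refer to a problem in
$\cP(n,\kappa,1)$.

The map $g$ is affine. Its linear part $g_0$ satisfies
\begin{equation}\label{eq:skew}
 \langle g_0(z,s),z\rangle_Q=-x^\top s\qquad\text{for all }z,s .
\end{equation}
For $\mu\ge0$, the relation $z^+=\T_\mu(z)$ is equivalent to the existence of $s^+$ with
\begin{equation}\label{eq:implicit}
 z-z^+=g(z^+,s^+),\qquad x^+,s^+\ge0,\qquad x^+\circ s^+=\mu\mathbf e .
\end{equation}
The first block of this equation is $x^+=x+A^\top y-c+s^+$. For two steps with the same
$\mu$, \eqref{eq:skew} gives
\begin{equation}\label{eq:firm}
 \|z-\tilde z\|_Q^2=\|z^+-\tilde z^+\|_Q^2+\|(z-z^+)-(\tilde z-\tilde z^+)\|_Q^2
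 -2(x^+-\tilde x^+)^\top(s^+-\tilde s^+).
\end{equation}
Since $(x^+-\tilde x^+)^\top(s^+-\tilde s^+)\le0$, the map $\T_\mu$ is nonexpansive in the
$Q$-norm. For $\mu>0$ it fixes $z_\mu$.

\begin{proposition}[Resolvents {\cite[Chapter~23]{BC}}]\label{pr:res}
Let $\mathcal G$ be a maximal monotone operator on a finite dimensional Hilbert space,
and suppose that it has a zero. Then $J_\lambda=(I+\lambda\mathcal G)^{-1}$ is single
valued and defined everywhere. For every $z$, the curve $\lambda\mapsto J_\lambda z$ is
continuous on $(0,\infty)$ and tends to a zero of $\mathcal G$ as $\lambda\to\infty$.
Moreover, $\|z-J_\lambda z\|\le\lambda\|v\|$ for every $v\in\mathcal G(z)$.
\end{proposition}

Barrier iterates are not complementary, so we first extend \eqref{eq:sharp} to them.

\begin{lemma}\label{le:eb}
If $x,s\ge0$ and $\ell:=\kappa\|g(z,s)\|_Q+\sqrt{\kappa\,x^\top s}<1$, then $d(z)\le2\ell$.
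\end{lemma}
\begin{proof}
Let $\mathcal G(z')=\{g(z',s')\mid x',s'\ge0,\ x'^\top s'=0\}$. This is $Q^{-1}$ times the sum
of a skew affine map and a normal cone. It is therefore maximal monotone for the $Q$-inner
product, and its zero set is $Z^*$. Let $\bar z=J_\kappa z$, so that $z-\bar z=\kappa\bar g$
with $\bar g=g(\bar z,\bar s)\in\mathcal G(\bar z)$. By \eqref{eq:skew},
\[
 \langle g(z,s)-\bar g,\,z-\bar z\rangle_Q=-(x-\bar x)^\top(s-\bar s)\ge-x^\top s .
\]
Hence $\delta=\|z-\bar z\|_Q$ satisfies $\delta^2\le\kappa\|g(z,s)\|_Q\,\delta+\kappa x^\top s$,
which gives $\kappa\|\bar g\|_Q=\delta\le\ell$.

Suppose that $d(\bar z)>1$. By Proposition~\ref{pr:res}, $d(J_\lambda\bar z)=1$ for some
$\lambda>0$. Applying \eqref{eq:sharp} at this point, with the residual
$(\bar z-J_\lambda\bar z)/\lambda$, gives $1\le\kappa\|\bar g\|_Q<1$. Thus $d(\bar z)\le1$.
Now \eqref{eq:sharp} gives $d(\bar z)\le\ell$, and $d(z)\le\delta+d(\bar z)\le2\ell$.
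\end{proof}

\section{Smoothly Scheduled Barrier PDHG}\label{se:method}

In this section we define the schedule and analyze the resulting method. For an integer
$r\ge0$ let
\[
 \varphi_r(u)=1\quad(u\le0),\qquad
 \varphi_r(u)=e^{-u}\sum_{i=0}^r\frac{u^i}{i!}\quad(u\ge0).
\]
For $r\ge1$ we have $\varphi_r'=\varphi_{r-1}-\varphi_r$ and $0<\varphi_{r-1}\le\varphi_r$.
Hence $\varphi_r$ is $r$ times continuously differentiable, and
\begin{equation}\label{eq:phi}
 -\varphi_r\le\varphi_r'\le0,\qquad |\varphi_r^{(j)}|\le2^j\varphi_r\quad(1\le j\le r),\qquad
 \varphi_r(2r)\le(2/e)^r .
\end{equation}
The last bound follows from $(2r)^i\le2^rr^i$ for $i\le r$. In Algorithm~\ref{al}, $C_\star$ is
a sufficiently large absolute constant.

\begin{algorithm}
\caption{Smoothly scheduled BPDHG}\label{al}
\begin{algorithmic}[1]
\State Given a problem in $\cP(n,\kappa,R)$, its starting point $z^0$, and $\eps\in(0,1/2]$.
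\State Set $\nu=n$ for the class $\cP_1(n,\kappa,R)$, and $\nu=n^2$ otherwise.
\State Set $\bar\mu=R^2/(64n\kappa)$, $r=\lceil7\log(1/\eps)\rceil$,
$H=\lceil C_\star\nu\kappa r\rceil$ and $K=(2r+1)H$.
\For{$k=1,\dots,K$}
\State $\mu_k=\bar\mu\,\varphi_r(k/H-1)$ and $z^k=\T_{\mu_k}(z^{k-1})$.
\EndFor
\State \Return $z^K$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The schedule has two phases. During the first $H$ steps the parameter is constant, and the
curvature of the barrier damps the initial spiral. Afterwards this damping fades with $\mu_k$,
and the smoothness of $\varphi_r$ prevents a new spiral from forming.
\end{remark}

\subsection{Convergence of the smoothly scheduled method}

We begin with the constant phase. A rate proportional to $\mu$ is also proved for the inner
loop of ABIP \cite{ABIP}, with a constant that depends on the data. We need an absolute
constant. We obtain it from a Lyapunov function with a cross term, as in \cite{QL}, built here
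from a weighted pseudoinverse.

\begin{lemma}\label{le:warm}
Let $0<\mu\le\bar\mu$ and $z^{k+1}=\T_\mu(z^k)$. Then $\|z^k-z_\mu\|_Q\le Ce^{-\mu k/C}$.
\end{lemma}
\begin{proof}
Lemma~\ref{le:eb} gives $d(z_\mu)\le1/4$, so $\|z_\mu\|_Q\le5/4$. Hence
$E_k:=\|z^k-z_\mu\|_Q^2\le E_0\le16$, and the iterates are bounded by an absolute constant.

Let $W=AS_\mu^{-1}$. If $\|W^\top v\|\le1$, the point $(x_\mu,y_\mu+v)$ has the slack
$s=s_\mu-A^\top v\ge0$, zero residual, and $x_\mu^\top s\le2n\mu$. By Lemma~\ref{le:eb} its
$Q$-norm is at most $3/2$, and so $\|v\|\le3$. Thus the pseudoinverse satisfies
$\|W^\dagger\|\le3$. For $G=S_\mu^{-1}W^\dagger=\mu^{-1}X_\mu W^\dagger$ we obtain
\begin{equation}\label{eq:G}
 AG=I,\qquad \|G\|\le C/\mu,\qquad \|S_\mu G\|\le3,\qquad GA=X_\mu\Pi X_\mu^{-1},
\end{equation}
where $\Pi=W^\dagger W$ is an orthogonal projector.

Put $p^k=x^k-x_\mu$, $q^k=y^k-y_\mu+Ap^k$ and $u^k=s^k-s_\mu$. Then
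$E_k=\|p^k\|^2-\|Ap^k\|^2+\|q^k\|^2$ and
\[
 p^{k+1}-p^k=A^\top(q^k-Ap^k)+u^{k+1},\qquad q^{k+1}-q^k=-Ap^{k+1}.
\]
Let $t_i=x_i^{k+1}/(x_\mu)_i$ and $\delta=\sum_i(t_i-1)^2/t_i$. By \eqref{eq:firm},
\begin{equation}\label{eq:drop}
 E_k-E_{k+1}=\|z^{k+1}-z^k\|_Q^2+2\mu\delta .
\end{equation}
Boundedness of the iterates gives $\|p^{k+1}\|^2\le C\delta$, and hence
$\|p^k\|^2\le C(\delta+\|z^{k+1}-z^k\|_Q^2)$. Next,
$\|t-\mathbf e\|^2\le\delta(1+\|t-\mathbf e\|)$, and $\delta$ is unchanged when each $t_i$ is
replaced by $1/t_i$. Therefore
\[
 \max\big\{\|X_\mu^{-1}p^{k+1}\|,\ \|S_\mu^{-1}u^{k+1}\|\big\}\le\sqrt\delta+\delta .
\]
The cross term $\Psi_k=(p^k)^\top Gq^k$ satisfies
\[
 \Psi_{k+1}-\Psi_k=(q^k-Ap^k)^\top q^k+(u^{k+1})^\top Gq^k-(p^{k+1})^\top GAp^{k+1}.
\]
The first term is at least $E_k/2-\|p^k\|^2$. By \eqref{eq:G} and $E_{k+1}\le E_k\le16$, each of
the other two is at most $C\sqrt{E_k}(\sqrt\delta+\delta)\le E_k/8+C\delta$ in absolute value.
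With \eqref{eq:drop}, this gives a constant $C_0$ such that
\[
 \mu(\Psi_{k+1}-\Psi_k)\ge\frac\mu4E_k-C_0(E_k-E_{k+1}),\qquad \mu|\Psi_k|\le C_0E_k .
\]
So $\Lambda_k=2C_0E_k-\mu\Psi_k$ lies between $C_0E_k$ and $3C_0E_k$, and
$\Lambda_{k+1}\le(1-\mu/(12C_0))\Lambda_k$.
\end{proof}

For the second phase we embed the iteration in a smooth curve. Let $h=1/H$ and
$\mu(t)=\bar\mu\varphi_r(ht)$ for $t\in\mathbb R$. Define $w(t)=(x(t),y(t))$ by
\[
 w(t)=z_{\bar\mu}\quad(t\le0),\qquad w(t)=\T_{\mu(t)}\big(w(t-1)\big)\quad(t>0).
\]
The second formula holds for $t\le0$ as well, and $\T_\mu(z)$ is smooth in $(\mu,z)$ for
$\mu>0$. By induction over the intervals $(-\infty,k)$, the curve $w$ is $r$ times continuously
differentiable. With $s(t)=\mu(t)X(t)^{-1}\mathbf e$, equation \eqref{eq:implicit} reads
\[
 g(t):=g(w(t),s(t))=w(t-1)-w(t).
\]

We measure derivatives on a slowly shrinking time scale. Let $\rho_0=C_1\kappa r$, where
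$C_1\ge1$ will be chosen later, and put
\[
 \rho(t)=\rho_0e^{-ht/r},\qquad \lambda=h\rho_0,\qquad
 [f]_j(t)=\frac{\rho(t)^j}{j!}f^{(j)}(t)
\]
for any function $f$ of $t$. On $[0,2r/h]$ we have $e^{-2}\rho_0\le\rho\le\rho_0$. Define
\begin{gather*}
 v_j=[w]_j,\qquad u_j=[g]_j,\qquad \xi_j=X^{-1}[x]_j,\qquad \zeta_j=S^{-1}[s]_j,\qquad
 f_j=\xi_j+\zeta_j,\\
 V_j=\|v_j\|_Q,\qquad \alpha_j=\big(\|\xi_j\|^2+\|\zeta_j\|^2\big)^{1/2},\qquad
 \cE=\sum_{j=1}^rj^4V_j^2,\qquad \cA=\Big(\sum_{j=1}^rj^4\alpha_j^2\Big)^{1/2}.
\end{gather*}
Quantities without an argument are evaluated at $t$. We record three relations.

First, for $1\le j\le r$ we have $u_j=g_0(v_j,[s]_j)$. Hence \eqref{eq:skew} gives
\begin{equation}\label{eq:pair}
 2\langle u_j,v_j\rangle_Q=-2\mu\,\xi_j^\top\zeta_j=\mu\big(\alpha_j^2-\|f_j\|^2\big).
\end{equation}
Second, the Leibniz rule for $x\circ s=\mu\mathbf e$ gives
$f_j=([\mu]_j/\mu)\mathbf e-\sum_{i=1}^{j-1}\xi_i\circ\zeta_{j-i}$. By \eqref{eq:phi}, for $t\ge0$,
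\begin{equation}\label{eq:f}
 \|f_j\|\le\sqrt n\,\frac{(2\lambda)^j}{j!}+\sum_{i=1}^{j-1}\alpha_i\alpha_{j-i}\qquad(1\le j\le r).
\end{equation}
Third, put $U_j=\frac{j+1}{\rho(t)}\int_{t-1}^tV_{j+1}(t')\,dt'$. Since $\rho$ is decreasing,
Taylor's formula for $g(t)=w(t-1)-w(t)$ and its derivatives gives
\begin{equation}\label{eq:taylor}
 \|u_j\|_Q\le U_j\quad(0\le j<r),\qquad
 \Big\|v_j+\frac\rho j\,u_{j-1}\Big\|_Q\le U_j\quad(1\le j<r).
\end{equation}

Let $B(t)=\eta\sqrt{\rho_0\mu(t)}$, where $\eta\in(0,1)$ is fixed in the next lemma. We will show
that $\cE<B^2$ on $[0,2r/h]$. The next two lemmas concern a time $t\in[0,2r/h]$ such that
\begin{equation}\label{eq:hyp}
 \cE(t')\le B(t')^2\qquad\text{for all }t'\in[t-1,t].
\end{equation}
By \eqref{eq:phi}, $\mu(t')\le e^h\mu(t)$ on this interval. So \eqref{eq:hyp} and the
Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:U}
 \sum_{j=0}^{r-1}(j+1)^2U_j^2\le\frac1{\rho^2}\int_{t-1}^t\cE(t')\,dt'\le\frac{CB^2}{\rho_0^2}.
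\end{equation}
The first lemma controls the nonlinear terms.

\begin{lemma}\label{le:nonlinear}
There is an absolute constant $\eta\in(0,1)$ such that, if $\sqrt n\,\lambda\le\eta$ and
\eqref{eq:hyp} holds, then
\[
 2\sum_{j=1}^rj^4\|f_j\|^2\le Cn\lambda^2+\tfrac12\cA^2 .
\]
\end{lemma}
\begin{proof}
For $1\le j<r$ we have $V_j\le B/j^2$ and $U_j\le CB/(j\rho_0)$. Then \eqref{eq:pair} and
\eqref{eq:taylor} give $\alpha_j\le\|f_j\|+C\eta j^{-3/2}$. Let $\Sigma_k=\sum_{j=1}^k\alpha_j$.
Summing and using \eqref{eq:f}, we get
\[
 \Sigma_k\le C\eta+\Sigma_{k-1}^2\quad(1\le k<r),\qquad\Sigma_0=0,
\]
with $C$ independent of $\eta$. Fix $\eta$ so that $C\eta\le1/24$. By induction,
$\Sigma_{r-1}\le1/12$.

Since $j^2\le2i^2+2(j-i)^2$, Young's convolution inequality yields
\[
 \Big(\sum_{j=1}^rj^4\Big(\sum_{i=1}^{j-1}\alpha_i\alpha_{j-i}\Big)^2\Big)^{1/2}
 \le4\Sigma_{r-1}\cA\le\frac{\cA}3 .
\]
Now \eqref{eq:f} gives $\sum_jj^4\|f_j\|^2\le Cn\lambda^2+\frac29\cA^2$.
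\end{proof}

From now on $\eta$ has this value. The second lemma uses sharpness to bound each derivative of
$w$ by the next one and by the scaled derivatives.

\begin{lemma}\label{le:coercive}
Let $C_1$ be sufficiently large, suppose that \eqref{eq:hyp} holds, and put
$D=\sqrt{\kappa n\mu(t)}\le1/8$. Then $d(w(t))\le4D$ and
\begin{equation}\label{eq:coercive}
 \sum_{j=1}^{r-1}j^4V_j^2\le CD^2\cA^2+\frac{CB^2}{C_1^2}+Cn\mu\rho_0(\cA+\cA^2),
\end{equation}
where $C$ does not depend on $C_1$. If $Z^*$ is a single point, the last term can be omitted.
\end{lemma}
\begin{proof}
By \eqref{eq:U}, $\kappa\|g(t)\|_Q\le\kappa U_0\le C\kappa\sqrt{\mu/\rho_0}\le D$ when $C_1$ is
large. Lemma~\ref{le:eb} gives $z^*\in Z^*$ with $\|w-z^*\|_Q\le4D$.

Fix $1\le j<r$, and put $\beta=\max\{\alpha_j,4\kappa U_j\}$ and
$\theta_j=10D\alpha_j+8\kappa U_j$. If $\beta=0$, then $[x]_j$, $[s]_j$ and $u_j$ vanish. In that
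case $A^\top[y]_j=0$, so $V_j=0$. Assume now that $\beta>0$, and consider
\[
 \tilde z=w-v_j/\beta,\qquad \tilde s=s-[s]_j/\beta .
\]
We have $0\le\tilde x\le2x$, $0\le\tilde s\le2s$ and $g(\tilde z,\tilde s)=u_0-u_j/\beta$. So
Lemma~\ref{le:eb} applies with $\ell\le3D+\kappa U_j/\beta\le5/8$. It gives $\tilde z^*\in Z^*$ with
$\|\tilde z-\tilde z^*\|_Q\le6D+2\kappa U_j/\beta$. Let $\Delta=\beta(z^*-\tilde z^*)$ and
$\hat v=-(\rho/j)u_{j-1}$. Then
$\|v_j-\Delta\|_Q\le10D\beta+2\kappa U_j\le10D\alpha_j+7\kappa U_j$. With \eqref{eq:taylor} and
$\kappa\ge1$, we get
\begin{equation}\label{eq:Delta}
 \|v_j-\Delta\|_Q\le\theta_j,\qquad\|\hat v-\Delta\|_Q\le\theta_j .
\end{equation}
By \eqref{eq:U},
\[
 \sum_{j=1}^{r-1}j^4\theta_j^2\le CD^2\cA^2+C\kappa^2r^2B^2/\rho_0^2=CD^2\cA^2+CB^2/C_1^2 .
\]
If $Z^*$ is a single point, then $\Delta=0$ and the proof is complete.

In general we must bound $\Delta$, which is the motion along $Z^*$. If $\beta=4\kappa U_j$, then
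$\|\Delta\|_Q\le2\beta\le\theta_j$, because $Z^*$ lies in the unit ball. It remains to treat
$\beta=\alpha_j$. By \eqref{eq:Delta},
\begin{equation}\label{eq:Delta2}
 \|\Delta\|_Q^2\le\theta_j^2+2\langle\hat v,\Delta\rangle_Q .
\end{equation}
Keep $z^*,\tilde z^*$ fixed, let $s^*,\tilde s^*$ be their dual slacks, and define
\[
 \pi(t')=x(t')^\top s^*+s(t')^\top x^*\ge0,\qquad
 \tilde\pi(t')=x(t')^\top\tilde s^*+s(t')^\top\tilde x^*\ge0 .
\]
By \eqref{eq:skew}, $\pi=x^\top s+\langle g,w-z^*\rangle_Q$ at every time, and likewise for
$\tilde\pi$. Therefore
\begin{equation}\label{eq:pi}
 \pi(t)\le n\mu+4D^2/\kappa=5n\mu,\qquad
 \pi(t')-\tilde\pi(t')=-\langle g(t'),z^*-\tilde z^*\rangle_Q .
\end{equation}
Differentiating the second identity $j-1$ times gives
$\langle\hat v,\Delta\rangle_Q=(\rho\alpha_j/j)\,[\pi-\tilde\pi]_{j-1}$.

For $j=1$ we use $\tilde\pi\ge0$ and obtain
$\|\Delta\|_Q^2\le\theta_1^2+10n\mu\rho_0\alpha_1$. For $j\ge2$, all summands of $\pi$ and
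$\tilde\pi$ are nonnegative, so $|[\pi]_{j-1}|\le\alpha_{j-1}\pi(t)$ and
$|[\tilde\pi]_{j-1}|\le\alpha_{j-1}\tilde\pi(t)$. Also
$\tilde\pi(t)\le5n\mu+U_0\|\Delta\|_Q/\alpha_j$ by \eqref{eq:pi}. Hence
\[
 \langle\hat v,\Delta\rangle_Q\le\rho_0\alpha_{j-1}\big(10n\mu\alpha_j+U_0\|\Delta\|_Q\big).
\]
Insert this in \eqref{eq:Delta2} and use $\rho_0^2U_0^2\le C\mu\rho_0$. This gives
\[
 \|\Delta\|_Q^2\le2\theta_j^2+Cn\mu\rho_0(\alpha_j^2+\alpha_{j-1}^2)\qquad(j\ge2).
\]
Finally, $V_j^2\le2\theta_j^2+2\|\Delta\|_Q^2$ in every case. Multiplying by $j^4$ and summing,
with $j^4\le16(j-1)^4$ for $j\ge2$, proves \eqref{eq:coercive}.
\end{proof}

Lemma~\ref{le:coercive} says nothing about the highest derivative. That derivative is controlled
by the decrease of $\rho$, as the next proof shows.

\begin{theorem}\label{th:curve}
If $C_\star$ is sufficiently large, then $d(w(t))\le4\sqrt{\kappa n\mu(t)}$ for $0\le t\le2rH$.
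\end{theorem}
\begin{proof}
Take $C_\star\ge C_1C_2$, where $C_2$ is another large constant. Then $\lambda\le1/(C_2\nu)$, and
we may assume $h\le1/4$ and $\sqrt n\,\lambda\le\eta$. Below, $C$ is independent of $C_1$ and $C_2$.

By Lemma~\ref{le:coercive}, it suffices to prove $\cE<B^2$ on $[0,2r/h]$. The function $\cE$ is
continuous and vanishes for $t\le0$. If the claim fails, there is a first $t\in(0,2r/h]$ with
$\cE(t)=B(t)^2$, and \eqref{eq:hyp} holds at this $t$.

For $1\le j\le r$ we have $v_j+u_j=e^{-jh/r}v_j(t-1)$. By \eqref{eq:pair},
\[
 V_j(t-1)^2\ge e^{2jh/r}\big(V_j^2+\mu\alpha_j^2-\mu\|f_j\|^2\big).
\]
The factor $e^{2jh/r}$ lies in $[1,2]$, and it is at least $1+2h$ for $j=r$. Multiply by $j^4$,
sum, and apply Lemma~\ref{le:nonlinear}:
\[
 \cE(t-1)\ge B^2+2hr^4V_r^2+\tfrac12\mu\cA^2-Cn\lambda^2\mu .
\]
On the other hand, $\cE(t-1)\le e^hB^2\le(1+\frac54h)B^2$. Moreover,
$Cn\lambda^2\mu=Cn\lambda\eta^{-2}hB^2\le\frac14hB^2$ when $C_2$ is large. It follows that
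$2hr^4V_r^2+\frac12\mu\cA^2\le\frac32hB^2$, and so
\begin{equation}\label{eq:top}
 r^4V_r^2\le\tfrac34B^2,\qquad \mu\cA^2\le3hB^2,\qquad \cA^2\le3\lambda .
\end{equation}

We now bound the right side of \eqref{eq:coercive}. Since $\kappa h\le\lambda$, we have
$D^2\cA^2\le3n\lambda B^2\le3B^2/C_2$. The last term is needed only when $\nu=n^2$, and then
\[
 n\mu\rho_0(\cA+\cA^2)\le Cn\sqrt\lambda\,B^2\le CB^2/\sqrt{C_2}.
\]
For large $C_1$ and $C_2$ we conclude that $\sum_{j<r}j^4V_j^2<B^2/4$. Together with
\eqref{eq:top}, this gives $\cE(t)<B^2$, a contradiction.
\end{proof}

Joining the two phases gives the iteration bound.

\begin{theorem}[Accelerated last iterate bound]\label{th:upper}
There is an absolute constant $C_\star$ such that Algorithm~\ref{al} returns a point with
$d(z^K)\le\eps R$. The number of iterations is
\[
 K=O\big(n^2\kappa\log^2(1/\eps)\big)\ \text{ on }\cP(n,\kappa,R),\qquad
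 K=O\big(n\kappa\log^2(1/\eps)\big)\ \text{ on }\cP_1(n,\kappa,R).
\]
\end{theorem}
\begin{proof}
Take $R=1$. The first $H$ steps use the parameter $\bar\mu$, and $\bar\mu H\ge C_\star r/64$. So
Lemma~\ref{le:warm} gives $\|z^H-w(0)\|_Q\le\eps/2$ when $C_\star$ is large. For $t=1,2,\dots$, the
sequences $z^{H+t}$ and $w(t)$ are generated by the same nonexpansive maps $\T_{\mu(t)}$. By
Theorem~\ref{th:curve} and \eqref{eq:phi},
\[
 d(z^K)\le\frac\eps2+4\sqrt{\kappa n\bar\mu\varphi_r(2r)}
 \le\frac\eps2+\frac12\Big(\frac2e\Big)^{r/2}\le\eps .\qedhere
\]
\end{proof}

\begin{remark}
The bound involves neither the size of the smallest positive component of a solution nor the
geometry of the central path. The proof compares $w(t)$ with $Z^*$ and never requires it to stay
near $z_{\mu(t)}$. Like restarting at a fixed frequency, the schedule uses an upper bound on
$\kappa$. It also uses $R$ and $\eps$. The constants have not been optimized, and we make no claim
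about practical performance.
\end{remark}

\section{A Hard LP Instance}\label{se:lower}

We now show that the factor $n$ is necessary. The instance contains a slow spiral on two variables
$x_+,x_-$, and $N$ identical further variables whose barrier terms push $x_+$ and $x_-$ away from the
boundary. There the barrier has little curvature, so increasing $\mu$ does not damp the spiral
much faster. Repeating constraints in order to move the central path is an idea known from lower
bounds for interior point methods \cite{DNT}.

Let $N\ge1$, $0<\omega\le1/(200N)$ and $\beta=1/(2\sqrt{N+1})$. The variables are
$x_+,x_-,x_1,\dots,x_N\ge0$. In the orthogonal coordinates $p=(x_++x_-)/\sqrt2$ and
$q=(x_+-x_-)/\sqrt2$, the problem is
\begin{equation}\label{p:hard}
 \min\ \omega p\qquad\text{s.t.}\quad\beta\Big(p-\sum_{i=1}^Nx_i\Big)=\beta,\qquad\omega q=0 .
\end{equation}
The rows of $A$ are orthogonal, with norms $1/2$ and $\omega$, and we take $\tau=\sigma=1$. The
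components of $c-A^\top y$ along $p$, $q$ and $x_i$ are $\omega-\beta y_1$, $-\omega y_2$ and
$\beta y_1$. The primal is strictly feasible, and so is the dual, at $y=(\omega/(2\beta),0)$. A
solution $z^*$ is given by $p=1$, $q=x_i=0$ and $y=(\omega/\beta,0)$. The starting point $z^0$ equals
$z^*$, except that $q=1/8$.

\begin{lemma}\label{le:member}
Problem~\eqref{p:hard} with this starting point belongs to $\cP_1(N+2,10/\omega,2)$.
\end{lemma}
\begin{proof}
Note that $\omega\le\beta$. Let $x,s\ge0$ and $x^\top s=0$, and put
$\varrho=\|Qg(z,s)\|\le\sqrt{3/2}\,\|g(z,s)\|_Q$.

Suppose that $\varrho<\omega/4$. The primal residuals give $|q|<1/4$ and $p>3/4$, so $x_\pm>0$ and
$s_\pm=0$. The dual residuals then give $\beta y_1\ge\omega-\varrho$ and $s_i\ge\omega-2\varrho>0$. Thus
all $x_i$ vanish. Now $\beta(p-1)$, $\omega q$, $\omega-\beta y_1$ and $-\omega y_2$ are distinct
components of $Qg(z,s)$, and so $\|z-z^*\|\le\varrho/\omega$. This proves that $Z^*=\{z^*\}$ and that
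$d(z)\le\frac3{2\omega}\|g(z,s)\|_Q$.

If $\varrho\ge\omega/4$ and $d(z)\le2$, then $d(z)\le8\varrho/\omega\le\frac{10}\omega\|g(z,s)\|_Q$.
Finally, $\|z^*\|_Q\le2$ and $d(z^0)=1/8$.
\end{proof}

\subsection{Behaviour of BPDHG on the instance}

Fix a schedule, and let $s^k$ be the slack in \eqref{eq:implicit} at step $k$. By symmetry,
$x_i^k=\chi_k$ and $s_i^k=\psi_k$ do not depend on $i\in\{1,\dots,N\}$, and $\chi_k\psi_k=\mu_k$. Put
\[
 P_k=\frac{s_+^k+s_-^k}{\sqrt2}\ge0,\qquad f_k=P_k+\psi_k\ge0,\qquad
 M_k=p_k+\chi_k,\qquad I_k=p_k-N\chi_k-1 .
\]
For $k\le0$ we give these quantities their values at $z^*$, namely $M_k=1$, $I_k=P_k=0$ and
$f_k=\psi_k=\omega$. The primal updates are $p_k=p_{k-1}+\beta y_1^{k-1}-\omega+P_k$ and
$\chi_k=\chi_{k-1}-\beta y_1^{k-1}+\psi_k$. Hence, for all integers $k$,
\begin{equation}\label{eq:M}
 M_k=M_{k-1}+f_k-\omega .
\end{equation}
The following lemma shows that $p_k$ stays large, however large the barrier parameters are.

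\begin{lemma}\label{le:p}
Let $\vartheta=9/10$ and $F_k=\sum_{l\ge0}\vartheta^lf_{k-l}$. For every $k\ge1$,
\[
 M_k\ge\frac9{10},\qquad p_k-P_k\ge\frac34+\frac{M_{k-1}}{20},\qquad \chi_k\le\frac{M_k}N+F_k .
\]
\end{lemma}
\begin{proof}
Let $Y_k=(N+1)(\beta y_1^k-\omega)$. Then $I_0=Y_0=0$ and
\[
 I_k=I_{k-1}+Y_{k-1}+(P_k-N\psi_k+N\omega),\qquad Y_k=Y_{k-1}-\tfrac14(2I_k-I_{k-1}).
\]
Therefore $I_k=\sum_{l\ge0}\phi_l(P_{k-l}-N\psi_{k-l}+N\omega)$, where $\phi_0=1$, $\phi_1=\frac12$ and
$\phi_{l+1}=\frac32\phi_l-\frac34\phi_{l-1}$. The solution of this recursion is
$\phi_l=(\sqrt3/2)^{l-1}\cos((l+1)\pi/6)$. We have $|\phi_l|\le\vartheta^l$: the first four values are
$1,\frac12,0,-\frac38$, and $(\sqrt3/2)^{l-1}\le\vartheta^l$ for $l\ge4$. Since
$|P_i-N\psi_i|\le Nf_i$, it follows that
\begin{equation}\label{eq:I}
 I_k\ge P_k-N\psi_k-N\vartheta F_{k-1}-10N\omega\ge-NF_k-10N\omega .
\end{equation}
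As $(N+1)\chi_k=M_k-1-I_k$ and $10N\omega\le1$, this proves the bound on $\chi_k$.

By \eqref{eq:M},
\[
 F_k=10\omega+M_k-(1-\vartheta)\sum_{l\ge1}\vartheta^{l-1}M_{k-l}.
\]
Let $\underline M=1-20N\omega\ge9/10$, and suppose that $M_i\ge\underline M$ for all $i<k$. Then
$F_k\le M_k-\underline M+10\omega$. Since $\chi_k\ge0$, \eqref{eq:I} gives
\[
 M_k\ge1+I_k\ge\underline M-N(M_k-\underline M),
\]
so $M_k\ge\underline M$. By induction, $M_k\ge9/10$ and $F_k\le M_k-0.85$ for all $k$.

Finally, $(N+1)p_k=NM_k+1+I_k$. Using \eqref{eq:M} and the first inequality in \eqref{eq:I},
\[
 (N+1)(p_k-P_k)\ge N(M_{k-1}-\vartheta F_{k-1})+1-11N\omega\ge\frac{NM_{k-1}}{10}+\frac34(N+1).
\]
Since $N\ge(N+1)/2$, the remaining bound follows.
\end{proof}

Next we bound the total damping that the spiral receives. The coordinates $v_k=(q_k,y_2^k)$ form a
diagonal block $Q_2=\left[\begin{smallmatrix}1&\omega\\\omega&1\end{smallmatrix}\right]$ of $Q$. In
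particular, $d(z^k)\ge\|v_k\|_{Q_2}$.

\begin{lemma}\label{le:damping}
The numbers $\gamma_k=2\mu_k/(p_k^2-q_k^2)$ are well defined, and for every $K\ge1$,
\[
 \|v_K\|_{Q_2}\ge\frac18\exp\Big(-C\sum_{k=1}^K(\gamma_k+\omega^2)\Big),\qquad
 \sum_{k=1}^K\gamma_k\le C+\frac CN(M_K+\omega K).
\]
\end{lemma}
\begin{proof}
Let $s_q^k=(s_+^k-s_-^k)/\sqrt2$. By \eqref{eq:implicit},
$Q_2(v_{k-1}-v_k)=(-\omega y_2^k-s_q^k,\ \omega q_k)$. Hence
\begin{equation}\label{eq:spiral}
 \|v_{k-1}\|_{Q_2}^2=\|v_k\|_{Q_2}^2-2q_ks_q^k+\|v_{k-1}-v_k\|_{Q_2}^2 .
\end{equation}
Since $x_+^ks_+^k=x_-^ks_-^k$ with nonnegative factors, we have $q_ks_q^k\le0$. So
$\|v_k\|_{Q_2}\le1/8$, and $|q_k|\le1/4\le p_k/3$ by Lemma~\ref{le:p}. Thus $x_\pm^k>0$ and
$s_\pm^k=\mu_k/x_\pm^k$, which gives $P_k=\gamma_kp_k$ and $s_q^k=-\gamma_kq_k$. As $P_k\le p_k$, we have
$0\le\gamma_k\le1$. Now \eqref{eq:spiral} yields
$\|v_{k-1}\|_{Q_2}^2\le(1+C(\gamma_k+\omega^2))\|v_k\|_{Q_2}^2$, and the first claim follows.

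From $\gamma_k\le1$ we get $\chi_k\psi_k=\mu_k\le p_k^2$, so $\chi_k\le p_k$ or $\psi_k\le p_k$. In the
first case $M_k\le2p_k$. In the second case $M_k\le M_{k-1}+P_k+\psi_k\le22p_k$, by Lemma~\ref{le:p}.
In both cases
\begin{equation}\label{eq:gamma}
 \gamma_k\le C\mu_k/M_k^2 .
\end{equation}

Let $W=\min\{k,N\}$ and $\mathcal I_k=\{k-W+1,\dots,k\}$. By \eqref{eq:M} and $f_i\ge0$,
\[
 M_i\le M_k+N\omega\le2M_k\quad(i\in\mathcal I_k),\qquad
 \sum_{i\in\mathcal I_k}f_{i-l}\le M_k+\omega(N+l)\quad(l\ge0).
\]
With Lemma~\ref{le:p}, this gives $\sum_{i\in\mathcal I_k}\chi_i\le CM_k$. The schedule is
nonincreasing, so the Cauchy--Schwarz inequality gives
\[
 W^2\mu_k\le\Big(\sum_{i\in\mathcal I_k}\sqrt{\chi_i\psi_i}\Big)^2\le CM_k\sum_{i\in\mathcal I_k}f_i .
\]
Combine this with \eqref{eq:gamma}. For $k\le N$, the bound $\sum_{i\in\mathcal I_k}f_i\le2M_k$ gives
$\gamma_k\le C/k^2$. For $k>N$, the bound $M_k\ge9/10$ gives
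$\gamma_k\le CN^{-2}\sum_{i\in\mathcal I_k}f_i$. Each index lies in at most $N$ of the sets
$\mathcal I_k$, and $\sum_{i=1}^Kf_i=M_K-1+\omega K$. Summing over $k$ proves the second claim.
\end{proof}

\begin{theorem}[Lower bound for every schedule]\label{th:lower}
There is an absolute constant $\eps_0>0$ with the following property. For all $n\ge3$,
$\kappa\ge2000$ and $R>0$, there is a problem in $\cP_1(n,\kappa,R)$ such that, for every schedule
$\mu_1\ge\mu_2\ge\dots\ge0$ and every $\eps\in(0,\eps_0]$,
\[
 d(z^K)\le\eps R\quad\Longrightarrow\quad K\ge C^{-1}\min\{n,\kappa\}\,\kappa\log(1/\eps).
\]
On the same problem, PDHG needs $K\ge C^{-1}\kappa^2\log(1/\eps)$.
\end{theorem}
\begin{proof}
By scaling we may take $R=2$. Use \eqref{p:hard} with $\omega=10/\kappa$ and
$N=\min\{n-2,\lfloor\kappa/2000\rfloor\}$. It lies in the class by Lemma~\ref{le:member}. If
$d(z^K)\le2\eps\le2$, then $M_K\le C$. Since $\omega^2\le\omega/N$, Lemma~\ref{le:damping} gives
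\[
 2\eps\ge\|v_K\|_{Q_2}\ge\exp(-C-C\omega K/N).
\]
For small $\eps_0$ this implies $K\ge C^{-1}(N/\omega)\log(1/\eps)$. For PDHG all $\gamma_k$ vanish,
and the same lemma gives $2\eps\ge\frac18\exp(-C\omega^2K)$.
\end{proof}

The instance does not depend on the schedule. The bound therefore also applies when the
nonincreasing parameters are chosen adaptively, or with full knowledge of the solution.

\subsection{When does the barrier help?}

Let $\mathcal K(n,\kappa,\eps)$ be the least $K$ for which some schedule gives $d(z^K)\le\eps R$ on all
of $\cP_1(n,\kappa,R)$. By scaling, it does not depend on $R$.

\begin{corollary}\label{co}
For $n\ge3$, $\kappa\ge2000$, $\eps\le\min\{\eps_0,1/2\}$ and $L=\log(1/\eps)$,
\[
 C^{-1}\min\{n,\kappa\}\,\kappa L\ \le\ \mathcal K(n,\kappa,\eps)\ \le\ C\min\{nL,\kappa\}\,\kappa L .
\]
\end{corollary}
\begin{proof}
In view of Theorems~\ref{th:upper} and~\ref{th:lower}, only the known bound $C\kappa^2L$ remains. For
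$\mu_k\equiv0$, \eqref{eq:firm} and \eqref{eq:sharp} give
$d(z^k)^2\ge d(z^{k+1})^2+\|z^k-z^{k+1}\|_Q^2\ge(1+\kappa^{-2})d(z^{k+1})^2$.
\end{proof}

Zhou, Cipolla and Vuong \cite[Section~4.4]{ZCV} suggest that the barrier is most useful when
sharpness is weak. For BPDHG against PDHG, Corollary~\ref{co} gives a worst case form of this
statement and locates the threshold. If $\kappa\le n$, no schedule improves on PDHG by more than a
constant factor. If $\kappa\gg nL$, a smooth schedule improves on it by a factor of order at least
$\kappa/(nL)$.

The comparison with restarts is different. By \eqref{eq:sharp},
$d(z)\le(\kappa+1)\|z-\T_0(z)\|_Q$ whenever $d(z)\le R$. Restarted Halpern PDHG therefore solves every
problem in the class in $O(\kappa L)$ steps \cite[Theorem~1]{Halpern}. On \eqref{p:hard} it is faster
than BPDHG with any schedule by a factor of order at least $\min\{n,\kappa\}$. This does not bound
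the solver BPDLP of \cite{ZCV}, which uses restarts together with the barrier.

\section{Conclusions}

A smoothly vanishing logarithmic barrier makes the last iterate complexity of PDHG linear in the
condition number, with no other change to the iteration. The cost relative to restarts is a factor
that grows with the dimension, and no nonincreasing schedule avoids it. For problems with a unique
solution, our upper and lower bounds differ by at most one factor $\log(1/\eps)$. We have not
determined whether that factor is needed, whether $n^2$ can be replaced by $n$ when the solution is
not unique, or what can be gained by allowing the barrier parameter to increase.

\end{document}
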